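# Stability of Agnostic Subspace Clustering: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Private subspace clustering by sample-and-aggregate is accurate when subspaces fitted to a random subsample lie close to those fitted to the whole dataset. Wang, Wang and Singh state such a theorem for well-separated data, with error quadratic in the separation parameter $\phi$. We show that the theorem is false as stated, and that it fails for every solver whenever there are at least two subspaces of dimension at least two. We then give a short proof of its conclusion, with a smaller error bound, under three amendments. They are a further separation condition that is automatic for lines, one PCA refit that exact solvers do not need, and a constant cap on a slack parameter in the sample size. None of the three can simply be omitted. We also prove a bound linear in $\phi$ for intersecting subspaces and arbitrary approximate solvers, provided that each cluster is spread out within its subspace and the subsample is large enough.

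## 1 Introduction

Subspace clustering fits a union of $k$ linear subspaces of dimension $q$ to a set of points. When the points are sensitive, the sample-and-aggregate framework [7] can make any solver differentially private. The private output is useful if the solver is *stable*, meaning that it returns nearly the same subspaces on most subsamples. The main result of Wang, Wang and Singh for arbitrary ("agnostic") data, Theorem 3.4 of [11], asserts this stability under a well-separation condition.

That theorem cannot be proved at full strength, because it is false. The main obstruction is visible in four points. The vectors $e_1,\dots,e_4$ can be covered by two planes in three very different ways, although one plane, or a plane and a line, fits them poorly.

We turn this observation into a counterexample and then prove a corrected theorem. The deterministic part of our proof has three steps:

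1. A trace inequality matches the candidate subspaces to the optimal ones.
2. The triangle inequality shows that every misassigned point is short.
3. Short points barely move a principal subspace.

These steps replace the cluster cores, enlarged Voronoi cells and proportional reassignment argument of [11, B.5–B.11]. We never count misassigned points, and we do not need uniform convergence of the cost over all candidate subspaces. The privacy guarantees and the stochastic model of [11] are not treated here.

### 1.1 Related work

The analysis in [11] adapts that of Ostrovsky, Rabani, Schulman and Swamy [8] for $k$-means. Our outline (match, control the misassigned points, refit) also comes from these two papers, as does the device of deleting one center to obtain separation. Shechner, Sheffet and Stemmer [9] gave a simple treatment of private $k$-means on stable data, using a Lloyd step. We know of no other proof or correction of the subspace theorem.

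The closest work on recovering subspaces from a small objective value assumes a generative model. Lerman and Zhang [5, Lemma 2.1, Proposition 2.1] bound a cluster's cost from below by its distance to the nearest candidate, and split into cases according to whether nearest candidates form a permutation. We use both ideas. Liu, Wang and Balzano [6, Eq. (27)] use a trace inequality on the pieces into which a solution cuts a Gaussian cluster. Our Lemma 3.4 is that inequality, summed over the pieces, for deterministic data.

The perturbation bound in Appendix A is of Davis–Kahan type [2], with the variational proof of Vu and Lei [10]. Two of our counterexamples use Le Cam's two-point method [4].

## 2 Preliminaries

### 2.1 Notations

Let $k\ge2$ and $1\le q<d$. For $q$-dimensional subspaces $S,S'\subseteq\mathbb R^d$ with orthogonal projectors $P,P'$, put
$$d(S,S')=\|P-P'\|_F,\qquad s(S,S')=\frac{d(S,S')}{\sqrt2},\qquad \tau(S,S')=\min_{y\in S,\ \|y\|=1}d(y,S').$$
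Here $d(y,S')$ is Euclidean distance. The quantity $\tau$ is the sine of the smallest principal angle, so it is symmetric. For lines, $s$ and $\tau$ both equal the sine of the angle.

For collections $\mathcal C,\mathcal C'$ of $k$ subspaces, let
$$d(x,\mathcal C)=\min_{S\in\mathcal C}d(x,S),\qquad d_W^2(\mathcal C,\mathcal C')=\min_\pi\sum_i d^2(S_i,S'_{\pi(i)}),$$
where $\pi$ ranges over permutations.

### 2.2 Subspace clustering

A dataset $X$ is a multiset of $n$ points in the unit ball. For $Y\subseteq X$ define
$$\operatorname{cost}(\mathcal C;Y)=\frac1{|Y|}\sum_{x\in Y}d^2(x,\mathcal C).$$
Let $\Delta_k^2$ be the least cost on $X$ of $k$ subspaces of dimension $q$, attained by $\mathcal C^*=\{S_1^*,\dots,S_k^*\}$. Define $\Delta_{k,-}^2$ and $\Delta_{k,+}^2$ in the same way, with one of the subspaces having dimension $q-1$ or $q+1$, respectively. We assume $\Delta_k>0$, since otherwise the theorem of [11] admits no finite sample size.

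Partition $X$ into clusters $X_1,\dots,X_k$ by the nearest member of $\mathcal C^*$, and put $Y_i=Y\cap X_i$. Ties are always broken arbitrarily. A *subsample* consists of $m$ points of $X$ drawn uniformly without replacement.

A *$(1+\epsilon)$-approximation on $Y$* is a collection $\hat{\mathcal C}=\{\hat S_1,\dots,\hat S_k\}$ whose cost on $Y$ is at most $1+\epsilon$ times the minimum. A *refit* $\hat{\mathcal C}^+$ is the result of one $k$-plane step [1]: partition $Y$ into $\hat Y_1,\dots,\hat Y_k$ by the nearest member of $\hat{\mathcal C}$, and take a best-fitting $q$-dimensional subspace of each part. An exact minimizer on $Y$ is a refit of itself.

## 3 Stability in the agnostic setting

### 3.1 The published statement

Following [11], $X$ is *$(\phi,\eta,\psi)$-well separated*, for parameters in $(0,1)$, if
$$\Delta_k^2\le\min\{\phi^2\Delta_{k-1}^2,\ \ \Delta_{k,-}^2-\psi,\ \ \Delta_{k,+}^2+\eta\}.$$
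Theorem 3.4 of [11] combines Lemmas 3.3 and B.1 of that paper. We restate it, writing the additive error in Lemma B.1 as $\gamma=\gamma'\Delta_k^2$.

**Claim 3.1** ([11])**.** *There is an absolute constant $c$ with the following property. Let $X$ be $(\phi,\eta,\psi)$-well separated, with $\phi^2<1/1602$ and $\psi>\eta$. Let $\gamma'>0$, and suppose*
$$2(1+\epsilon)+\gamma'<\frac{1-802\phi^2}{800\phi^2},\qquad m\ge c\,\frac{kqd\,\ln(qd/\gamma)}{\gamma^2}.\tag{1}$$
*Then, with probability at least $3/4$, a $(1+\epsilon)$-approximation on a subsample of size $m$ satisfies*
$$d_W(\hat{\mathcal C},\mathcal C^*)\le R:=\frac{600\sqrt2\,\phi^2\sqrt k}{(1-150\phi^2)(\psi-\eta)}.$$

**Proposition 3.2.** *For every value of $c$, Claim 3.1 fails on datasets with a unique optimum in each of the following cases:*

1. *any $k,q\ge2$ and any fixed $\epsilon\ge0$ and $\gamma'>0$, for every solver;*
2. *$k=2$, $q=1$ and any fixed $\epsilon,\gamma'>0$, for some $(1+\epsilon)$-approximate solver;*
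3. *$k=2$, $q=1$, any fixed $\epsilon\ge0$ and $\gamma'=1/(1000\phi^2)$, for every solver.*

The examples are in Appendix C. Two steps of the published argument are at fault. Lemmas B.7–B.9 of [11] use the inequality $d(S,S')\le d(x,S)+d(x,S')$, which fails when $x$ lies in two distinct subspaces. Lemma B.11 treats each $\hat S_i$ as the principal subspace of its cluster in $X$, which need not hold for an approximation or for a solution computed on a subsample.

### 3.2 A corrected theorem

Well-separation prevents a cluster from concentrating near one hyperplane of its subspace. However, $k$ wrong candidates can meet that subspace in $k$ different hyperplanes. The following definition accounts for this.

**Definition 3.3.** The *spread* of cluster $i$ in $Y\subseteq X$ is
$$w_i(Y)=\min_{\substack{v_1,\dots,v_k\in S_i^*\\ \|v_j\|=1}}\ \frac1{|Y|}\sum_{x\in Y_i}\min_j\langle x,v_j\rangle^2.$$
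Put $w_i=w_i(X)$, $w=\min_iw_i$, $\tau_{ij}=\tau(S_i^*,S_j^*)$ and $\tau_i=\min_{j\ne i}\tau_{ij}$. The *noise ratio* is
$$\kappa=\max_i\frac{\Delta_k}{\tau_i\sqrt{w_i}}\in(0,\infty].$$

The spread $w_i$ is positive exactly when no $k$ hyperplanes of $S_i^*$ cover the projection of $X_i$ onto $S_i^*$. For this, $k(q-1)+1$ points in general position suffice. The number $\tau_i$ is positive exactly when $S_i^*$ meets the other optimal subspaces only at the origin.

The central estimate needs no separation assumption.

**Lemma 3.4.** *Let $Y\subseteq X$ be nonempty, let $\hat{\mathcal C}$ consist of any $k$ subspaces of dimension $q$, and put $\delta_i=\min_js(S_i^*,\hat S_j)$. Then*
$$\sum_iw_i(Y)\,\delta_i^2\le2\operatorname{cost}(\hat{\mathcal C};Y)+2\operatorname{cost}(\mathcal C^*;Y).$$

**Theorem 3.5.** *Suppose $w>0$, and let $Y$ be a subsample of size*
$$m\ge m_0:=\frac{8kq}{w}\ln\frac{66}{\sqrt w}.$$
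*With probability at least $3/4$, the following hold for every $(1+\epsilon)$-approximation $\hat{\mathcal C}$ on $Y$.*

*(a) If $\kappa\sqrt{1+\epsilon}\le1/39$, then every refit satisfies*
$$d_W(\hat{\mathcal C}^+,\mathcal C^*)\le805\,\kappa^2+\frac9{w\sqrt m}.$$

*(b) If $\Delta_k\le\phi\Delta_{k-1}$, then, whatever the value of $\kappa$,*
$$d_W(\hat{\mathcal C},\mathcal C^*)\le\frac{25\,\phi\sqrt{1+\epsilon}}{w}.$$

Part (a) gives the corrected form of Claim 3.1.

**Corollary 3.6.** *Assume the hypotheses of Claim 3.1 with $c=4$, together with*
$$\kappa\le\phi/(1-\phi).\tag{2}$$
*For $q=1$, condition (2) follows from the other hypotheses. With probability at least $3/4$,*
$$d_W(\hat{\mathcal C}^+,\mathcal C^*)\le(850+\gamma')\,\phi^2,$$
*which is at most $R$ whenever $\gamma'\le350$. For an exact solver the bound holds for $\hat{\mathcal C}$ itself.*

This bound has neither the factor $\sqrt k$ nor the factor $1/(\psi-\eta)$. The three cases of Proposition 3.2 show, in order, that we cannot omit (2), the refit, or all restriction on $\gamma'$ and still obtain the radius $R$. The proofs of the positive results are in Appendix B.

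## 4 Discussion

Sample-and-aggregate needs a radius within which the solver lands with probability $3/4$. Theorem 3.5 supplies one, with no explicit dependence on the ambient dimension.

Condition (2) is a real restriction when $q\ge2$, since it excludes intersecting subspaces, and we do not claim that it is the weakest possible repair. Part (b) allows intersections at the price of a linear rate. The second example in Appendix C shows that this order in $\phi$ is optimal for arbitrary solvers with fixed $\epsilon>0$.

## Appendix A  Elementary properties of the distances

**Proposition A.1.** *The matrix $M=P(I-P')P$ is positive semidefinite, has range in $S$ and trace $s^2(S,S')$, and satisfies $x^\top Mx=d^2(Px,S')$. Moreover, $\tau(S,S')\le s(S,S')\le\sqrt q$, and for all $x$,*
$$d(x,S')\le d(x,S)+s(S,S')\|x\|,\tag{3}$$
$$\tau(S,S')\|x\|\le d(x,S)+d(x,S').\tag{4}$$

*Proof.* We have $x^\top Mx=\|(I-P')Px\|^2$ and $\operatorname{tr}M=q-\operatorname{tr}(PP')=s^2(S,S')\le q$. Hence $d(Px,S')\le s(S,S')\|x\|$, which gives (3) and $\tau\le s$.

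For (4), let $x\ne0$ and choose lines $L\subseteq S$ and $L'\subseteq S'$ containing $Px$ and $P'x$. Then
$$\tau(S,S')\le s(L,L')\le s(L,\mathbb Rx)+s(\mathbb Rx,L')=\frac{d(x,S)+d(x,S')}{\|x\|}.\qquad\square$$

**Proposition A.2.** *Let $A,\hat A$ be symmetric, and suppose $g=\lambda_q(A)-\lambda_{q+1}(A)>0$, with eigenvalues in decreasing order. Let $P,\hat P$ maximize $\operatorname{tr}(AP)$ and $\operatorname{tr}(\hat A\hat P)$ among orthogonal projectors of rank $q$. Then $\|P-\hat P\|_F\le2\|A-\hat A\|_F/g$.*

*Proof.* The projector $P$ is onto the top $q$ eigenvectors of $A$. The matrices $M=P(I-\hat P)P$ and $M'=(I-P)\hat P(I-P)$ are positive semidefinite, each with trace $\frac12\|P-\hat P\|_F^2$. Therefore
$$\tfrac g2\|P-\hat P\|_F^2\le\operatorname{tr}(AM)-\operatorname{tr}(AM')=\operatorname{tr}\big(A(P-\hat P)\big)\le\operatorname{tr}\big((A-\hat A)(P-\hat P)\big).$$
Apply Cauchy–Schwarz. $\square$

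## Appendix B  Proofs of the stability results

Define
$$A_i=\frac1n\sum_{x\in X_i}xx^\top,\qquad B_i=\frac1m\sum_{x\in Y_i}xx^\top,\qquad\hat A_i=\frac1m\sum_{x\in\hat Y_i}xx^\top.$$
Randomness enters only through the following lemma.

**Lemma B.1.** *If $w>0$ and $m\ge m_0$, then with probability at least $3/4$,*
$$w_i(Y)\ge\frac{w_i}4\ \text{ for all } i,\qquad\operatorname{cost}(\mathcal C^*;Y)\le8\Delta_k^2,\qquad\sum_i\|B_i-A_i\|_F^2\le\frac{16}m.\tag{5}$$

### B.1 Proof of Lemma B.1

We use the standard facts in Appendix D. The expectation of $\operatorname{cost}(\mathcal C^*;Y)$ is $\Delta_k^2$. Summing the variances of the matrix entries gives
$$\mathbb E\sum_i\|B_i-A_i\|_F^2\le\frac1{mn}\sum_{x\in X}\|x\|^4\le\frac1m.$$
By Markov's inequality, the last two conditions in (5) fail with probability at most $1/8$ and $1/16$, respectively.

For the first condition, take a $(\sqrt w/5)$-net of the unit sphere of each $S_i^*$, with at most $(11/\sqrt w)^q$ points. For a $k$-tuple $v$ of unit vectors in $S_i^*$, let
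$$f_v(x)=\mathbf 1[x\in X_i]\,\min_j|\langle x,v_j\rangle|.$$
The mean of $f_v^2$ on $X$ is at least $w_i$. By Chernoff's bound, its mean on $Y$ is at least $w_i/2$ for all $i$ and all tuples from the nets, except with probability
$$k\,(11/\sqrt w)^{kq}e^{-mw/8}\le k\,6^{-kq}\le1/16.$$
Rounding an arbitrary tuple to the net changes $f_v$ pointwise by at most $\sqrt w/5$. Hence $\sqrt{w_i(Y)}\ge\sqrt{w_i/2}-\sqrt w/5\ge\sqrt{w_i}/2$. $\square$

### B.2 Proof of Lemma 3.4

Fix $i$. Let $P$ and $\hat P_j$ project onto $S_i^*$ and $\hat S_j$, and put $M_j=P(I-\hat P_j)P$. Split $Y_i$ into $Z_1,\dots,Z_k$ according to which $\hat S_j$ is nearest to $Px$. Let $v_j$ minimize $\sum_{x\in Z_j}\langle x,v\rangle^2$ over unit vectors $v\in S_i^*$.

Expanding $M_j$ in its eigenvectors and using Proposition A.1, we obtain
$$\sum_{x\in Y_i}d^2(Px,\hat{\mathcal C})=\sum_j\sum_{x\in Z_j}x^\top M_jx\ \ge\ \sum_j\operatorname{tr}(M_j)\sum_{x\in Z_j}\langle x,v_j\rangle^2\ \ge\ \delta_i^2\,|Y|\,w_i(Y).$$
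For $x\in Y_i$ we also have $d^2(Px,\hat{\mathcal C})\le2d^2(x,\hat{\mathcal C})+2d^2(x,\mathcal C^*)$. Sum over $i$. $\square$

### B.3 Proof of Theorem 3.5

Assume (5). Since $\operatorname{cost}(\hat{\mathcal C};Y)\le(1+\epsilon)\operatorname{cost}(\mathcal C^*;Y)$, Lemma 3.4 gives
$$\sum_iw_i\delta_i^2\le128(1+\epsilon)\Delta_k^2.\tag{6}$$
Choose a nearest candidate for each $S_i^*$.

**Part (a).**

*Matching.* By (6), $\delta_i^2\le128(1+\epsilon)\kappa^2\tau_i^2\le(0.3\,\tau_i)^2$. Thus, for $i\ne j$,
$$\delta_i+\delta_j\le0.6\,\tau_{ij}<s(S_i^*,S_j^*).$$
The chosen candidates are therefore distinct. Relabel them so that $s(S_i^*,\hat S_i)=\delta_i$.

*Misassigned points are short.* Let $x\in Y_i\cap\hat Y_j$ with $i\ne j$. Since $d(x,\hat S_j)\le d(x,\hat S_i)$, two applications of (3) give
$$d(x,S_j^*)\le d(x,S_i^*)+0.6\,\tau_{ij}\|x\|.$$
Substituting into (4) yields $\tau_{ij}\|x\|\le5\,d(x,\mathcal C^*)$. Hence
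$$\frac{\|x\|^2}{w_\ell}\le25\kappa^2\,\frac{d^2(x,\mathcal C^*)}{\Delta_k^2}\qquad\text{for }\ell\in\{i,j\}.$$
The point $x$ contributes $\pm xx^\top/m$ to $\hat A_\ell-B_\ell$ for these two values of $\ell$ only, and correctly assigned points contribute nothing. So
$$\sum_\ell\frac{\|\hat A_\ell-B_\ell\|_F}{w_\ell}\le50\kappa^2\,\frac{\operatorname{cost}(\mathcal C^*;Y)}{\Delta_k^2}\le400\kappa^2.\tag{7}$$

*Refitting.* By optimality of $\mathcal C^*$, the subspace $S_i^*$ is a best fit to $X_i$. Its residual is the sum of the trailing eigenvalues of $A_i$, so $\lambda_{q+1}(A_i)\le\Delta_k^2\le\kappa^2w_i$. Taking $v_1=\dots=v_k$ in Definition 3.3 shows that $\lambda_q(A_i)\ge w_i$. Now Proposition A.2, (5) and (7) give
$$d_W(\hat{\mathcal C}^+,\mathcal C^*)\le\frac2{1-\kappa^2}\Big(\sum_i\frac{\|\hat A_i-A_i\|_F^2}{w_i^2}\Big)^{1/2}\le2.01\Big(400\kappa^2+\frac4{w\sqrt m}\Big),$$
which proves (a).

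**Part (b).** Put $a=\sqrt{(1+\epsilon)/w}\ge1$. By (6), $2\sum_i\delta_i^2\le(16a\Delta_k)^2$.

If the chosen candidates are distinct, then $d_W(\hat{\mathcal C},\mathcal C^*)\le16a\Delta_k\le16a\phi$, which suffices because $w\le1$.

Otherwise, $s(S_i^*,S_j^*)\le\delta_i+\delta_j\le16a\Delta_k$ for some $i\ne j$. Delete $S_i^*$ and send $X_i$ to $S_j^*$. By (3) and Minkowski's inequality, $\Delta_{k-1}\le17a\Delta_k$, so $17a\phi\ge1$. Also,
$$kqw\le\sum_iq\lambda_q(A_i)\le\sum_i\operatorname{tr}A_i\le1.$$
Therefore
$$d_W(\hat{\mathcal C},\mathcal C^*)\le\sqrt{2kq}\le17a\phi\sqrt{2/w}\le25\phi\sqrt{1+\epsilon}/w.\qquad\square$$

### B.4 Proof of Corollary 3.6

First let $q=1$. Delete the line $S_i^*$ and send $X_i$ to the nearest other optimal line. The distance of each $x\in X_i$ grows by at most $\tau_i\|Px\|$, where $P$ projects onto $S_i^*$. Since $w_i=\frac1n\sum_{x\in X_i}\|Px\|^2$, Minkowski's inequality gives
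$$\Delta_k/\phi\le\Delta_{k-1}\le\Delta_k+\tau_i\sqrt{w_i}.$$
This is (2).

Now let $q$ be arbitrary. By (1), $\phi\sqrt{1+\epsilon}\le1/40$. Hence (2) gives $\kappa\le40\phi/39$ and $\kappa\sqrt{1+\epsilon}\le1/39$.

Since $\gamma'<1/(800\phi^2)$, $\Delta_k\le\phi$ and $\Delta_k^2\le\kappa^2w$, we have $\gamma<\min\{w,1/800\}$. The sample size in (1), with $c=4$ and $k,d\ge2$, is then at least $100/\gamma^2$. It is also at least $(8kq/\gamma)\ln(66/\sqrt\gamma)\ge m_0$. So Theorem 3.5(a) applies, and
$$805\kappa^2+\frac9{w\sqrt m}\le805\kappa^2+\frac{0.9\,\gamma'\Delta_k^2}{w}\le(805+0.9\gamma')\kappa^2\le(850+\gamma')\phi^2.$$
Finally, $R\ge1200\phi^2$, because $k\ge2$ and $\psi-\eta\le1$. $\square$

## Appendix C  Proof of Proposition 3.2

We use two observations.

*Spectral bound.* Subspaces whose dimensions sum to $r$ cost at least as much as their span. Their cost is therefore at least the sum of all but the $r$ largest eigenvalues of $\frac1n\sum_{x\in X}xx^\top$.

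*Two-point bound.* Suppose two datasets differ in one entry, their unique optima are more than $2R$ apart, and $m<n/2$. Run a solver on both, with the same sample indices and the same internal randomness. With probability at least $1-m/n$ the outputs coincide, and then at most one of them succeeds. The two success probabilities sum to at most $1+m/n<3/2$, so one is below $3/4$.

### C.1 Subspaces of dimension at least two

Let $r=kq$, $d=r+1$, $0<t<1$ and $N\ge k$. Partition $\{1,\dots,r\}$ into blocks $I_1,\dots,I_k$ of size $q$. Let $X$ contain $N$ copies of each of $e_1,\dots,e_r,te_{r+1}$, and one copy of each of
$$u_\ell=q^{-1/2}\sum_{a\in I_\ell}e_a,\qquad \ell=1,\dots,k-1.$$
Then $n\le(r+2)N$. The matrix $\sum_xxx^\top$ has $r$ eigenvalues at least $N$, whose eigenvectors span $\mathbb R^r$, and one eigenvalue $Nt^2$. By the spectral bound, $\Delta_k^2=Nt^2/n$, attained by the coordinate subspaces of the blocks.

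This optimum is unique. Equality in the spectral bound forces the subspaces to span $\mathbb R^r$ and to cover $e_1,\dots,e_r$ and every $u_\ell$. Each subspace must then contain exactly $q$ of the $e_a$, and the $u_\ell$ determine which.

The spectral bound also shows that $\Delta_{k-1}^2$ and $\Delta_{k,-}^2$ are at least $N(1+t^2)/n$. So $X$ is well separated with
$$\phi=t,\qquad\eta=t^2,\qquad\psi=1/(r+2).$$
Fix $t$ so small that $R<1$ and the conditions on $\phi,\eta,\psi,\epsilon,\gamma'$ hold. Because $\Delta_k^2\ge t^2/(r+2)$, a single value of $m$ satisfies (1) for all $N$. Take $N>2m$.

Now exchange an element of $I_{k-1}$ with an element of $I_k$. This changes only the data point $u_{k-1}$, but it moves the optimum by $d_W=2>2R$. The two-point bound proves case 1.

### C.2 Approximate solvers without a refit

Let $k=2$ and $q=1$, and let $X$ contain $N$ copies of each of $e_1,e_2,te_3$. As above, the unique optimum is $\{\mathbb Re_1,\mathbb Re_2\}$, its cost is $t^2/3$, and $X$ is $(t,t^2,1/3)$-well separated. Its spread is $w=1/3$. Take $t$ small, $m=n$, and $N$ large enough for (1).

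Rotate $\mathbb Re_1$ towards $e_2$ through an angle with sine $t\sqrt\epsilon$. The resulting pair has cost $(1+\epsilon)t^2/3$, so it is a $(1+\epsilon)$-approximation. Its distance from the optimum is $t\sqrt{2\epsilon}$, whereas $R=O(t^2)$. This proves case 2.

### C.3 Unbounded slack

Let $k=2$ and $q=1$. Let $X_\pm$ contain $N$ copies of each of $e_1,e_2$, and the single point $x_\pm=(e_1\pm te_3)/2$. The two datasets are mirror images. Both have $0<\Delta_2^2\le t^2$ and $\Delta_{2,-}^2=\Delta_1^2\ge1/3$. For small $t$ they are well separated with
$$\phi=\Delta_2/\Delta_1\le\sqrt3\,t,\qquad\eta=t^2,\qquad\psi=1/4.$$

For small $t$, the choice $\gamma'=1/(1000\phi^2)$ satisfies the first inequality in (1), and it gives $\gamma=\Delta_1^2/1000\ge1/3000$. Hence a single value of $m$, independent of $t$ and $N$, satisfies the second. Fix $N=m$, so that $m<n/2$, and let $t\to0$.

The optimal lines tend to $\mathbb Re_1$ and $\mathbb Re_2$, so eventually $x_\pm$ is clustered with $e_1$. The optimum then consists of $\mathbb Re_2$ and the top eigenline of $Ne_1e_1^\top+x_\pm x_\pm^\top$. That line makes an angle $\pm\theta$ with $e_1$, where
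$$\tan2\theta=\frac{2t}{4N+1-t^2}.$$
The two optima are thus at distance of order $t$, whereas $R=O(t^2)$. The two-point bound proves case 3. $\square$

## Appendix D  Concentration and covering bounds

**Theorem D.1** (Sampling without replacement)**.** *Let $f:X\to\mathbb R$ have mean $\mu$ on $X$, and let $\bar f$ be its mean on a subsample of size $m$. Then $\mathbb E\bar f=\mu$ and*
$$\operatorname{Var}\bar f\le\frac1{mn}\sum_{x\in X}f(x)^2.$$
*If $0\le f\le1$, then $\Pr[\bar f<\mu/2]\le e^{-m\mu/8}$.*

These are the usual variance and Chernoff bounds for independent samples. They transfer to sampling without replacement by [3, Theorem 4].

**Theorem D.2** (Volume bound)**.** *For $\rho>0$, the unit sphere of $\mathbb R^q$ contains a set of at most $(1+2/\rho)^q$ points such that every unit vector lies within distance $\rho$ of one of them.*
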